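# Causal Orientation by Independent Changes Can Require Exponentially Many Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

With data from several domains, an edge can be oriented by checking in which direction the marginal and conditional distributions change independently. The usual guarantees assume that the changes are dependent in the wrong direction, and they do not say how much data is needed. We study this question for domains drawn independently from a population, in terms of the size $\sigma$ of the change that the cause transmits to the effect. First, for every small $\sigma$, we construct two unconfounded binary models with opposite directions, a strong edge, and probabilities bounded away from zero. With at most $c/\sigma^2$ observations per domain, their data have exactly the same law. Even if each domain's distribution is revealed, separating them takes $\exp(c/\sigma^2)$ domains. Second, we prove upper bounds of the same orders for every class of densities that is uniformly bounded above and away from zero and has finite Gaussian width. On such a class, a measure of dependence between the wrong-direction modules is always at least $\exp(-C/\sigma^2)$. As a result, $C/\sigma^2$ observations per domain suffice given enough domains, and there is a design with $\exp(C/\sigma^2)$ observations in total. For finite alphabets, one design attains both bounds.

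## 1. Introduction

A single joint distribution usually cannot tell us whether $X$ causes $Y$ or $Y$ causes $X$. A family of distributions, collected in different hospitals or markets, may do so. The CD-NOD framework of Huang et al. (2020) rests on the principle that $P(\text{cause})$ and $P(\text{effect}\mid\text{cause})$ vary independently across domains. It orients an edge by choosing the factorization whose two *modules* are less dependent. The principle applies even when both modules change in every domain, a case in which invariance tests give no direction.

The identifiability theorem for CD-NOD relies on its Assumption 3, which declares the modules of the wrong factorization to be dependent. For data of finite size we need to know how dependent they are. This leads to three questions:

1. How many domains, and how many observations in each, can be necessary for orientation?
2. Can dependence in the wrong direction be proved, with a lower bound on its size?
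3. Can a procedure meet the lower bounds without a parametric model?

We express the answers through one parameter, $\sigma$. It is the root mean square change in the distribution of the effect that is due to change in the distribution of the cause.

For Question 1, we give two binary models in which the edge is strong and the shifts in the marginals can be detected from $O(\sigma^{-4})$ domains of size two. Nevertheless, every method needs $\Omega(1/\sigma^2)$ observations per domain and $\exp(\Omega(1/\sigma^2))$ domains to find the direction. No change of kernel or independence test can therefore give CD-NOD a worst-case guarantee that is polynomial in $1/\sigma$.

For Question 2, we show that this example is the worst possible, up to constants in the exponent. Suppose the densities are uniformly bounded above and away from zero and range over a class of finite Gaussian width, such as a subset of a ball in a reproducing kernel Hilbert space (RKHS) with bounded kernel. Then the wrong-direction dependence is at least $\exp(-O(1/\sigma^2))$. The law of the changes need not have a density, and its support may be finite or infinite-dimensional.

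For Question 3, we turn this inequality into upper bounds for the same classes. When the class also contains the binary example, the minimax number of domains is $\exp(\Theta(1/\sigma^2))$ and the minimax domain size is $\Theta(1/\sigma^2)$.

Section 2 reviews earlier work and defines the problem. Section 3 gives the lower bounds and Section 4 the upper bounds. Section 5 treats several variables and linear Gaussian mechanisms, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Problem Definition and Related Work

We first recall what is known about orientation from distribution shifts, and then formulate its finite-sample version.

### 2.1 Earlier Guarantees

Guo et al. (2023) formalize independent mechanisms through exchangeable data. They identify the graph from two observations per domain, assuming faithfulness to a graph on those observations. Reizinger et al. (2025) relax the variability needed in that setting. Dhir et al. (2024) show that two Bayesian causal models can be equivalent only if their priors factorize in both directions. These results do not bound the wrong-direction dependence from below.

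Few domains can suffice under more structure. Perry et al. (2022) obtain rates when shifts are sparse. Montagna and Locatello (2026) need two auxiliary domains when the structural map is invertible and invariant, subject to faithfulness and variability conditions. We assume neither sparsity nor invariance.

The closest antecedent of our example is the Dirichlet law, whose modules are independent in both directions (Dawid and Lauritzen, 1993). Geiger and Heckerman (1997) characterize it by these and further independences, and Bobecka and Wesołowski (2009) treat such characterizations by moments. Those results concern exact independence in finite tables. Near-violations of ordinary faithfulness are known to obstruct uniform consistency (Robins et al., 2003; Uhler et al., 2013). We know of no earlier minimax rate for orientation by independent changes.

### 2.2 With Finitely Many Domains

Let $X$ and $Y$ take values in standard Borel spaces $\mathcal X$ and $\mathcal Y$, with reference probability measures written $dx$ and $dy$. On finite alphabets we use the uniform measures. Norms and inner products of functions are those of $L^2$ unless marked otherwise. We use jointly measurable versions of random densities, and pointwise statements hold almost everywhere.

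A domain is described by a density $p$ from a known class $\mathcal P$. It has two factorizations,
$$p(x,y)=a(x)\,b(y\mid x)=\alpha(y)\,\beta(x\mid y).$$
A population of domains is a probability law $\pi$ on $\mathcal P$. The symbol $\mathbb E$ denotes expectation under $\pi$, and $\bar a=\mathbb Ea$.

**Definition 1 (Transmitted Change).** The change transmitted from $X$ to $Y$ is $\sigma_{X\to Y}(\pi)$, where
$$\sigma_{X\to Y}(\pi)^2=\mathbb E\int\Big(\int (a(x)-\bar a(x))\,b(y\mid x)\,dx\Big)^2dy.$$
The model $\mathcal M_\to(\sigma)$ consists of the laws on $\mathcal P$ under which $a$ and $b$ are independent and $\sigma_{X\to Y}\ge\sigma$. Exchanging the roles of the variables defines $\mathcal M_\leftarrow(\sigma)$.

We take $0<\sigma\le1$ throughout. In the *design* $(N,k)$, densities $p_1,\dots,p_N$ are drawn independently from $\pi$, and we see $k$ independent observations from each. The data from one domain have density $\pi^{(k)}=\mathbb E\,p^{\otimes k}$. The value $k=\infty$ means that the densities themselves are revealed.

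**Definition 2 (Sufficient Design).** A design is sufficient if some rule returns the correct direction with probability at least $2/3$ under every law in $\mathcal M_\to(\sigma)$ and every law in $\mathcal M_\leftarrow(\sigma)$. We write $N^*(\sigma)$ for the least $N$, and $k^*(\sigma)$ for the least $k$, that occurs in a sufficient design.

## 3. Lower Bounds: Small Changes Can Hide the Causal Direction

This section states our two assumptions on $\mathcal P$ and gives the hard example. The upper bounds use only the first assumption, and the lower bounds use only the second.

### 3.1 Assumptions

Let $W$ be the centered Gaussian process on $L^2$ with covariance $\langle f,g\rangle$. The *Gaussian width* of $\mathcal P$ is the supremum, over its finite subsets, of the expected maximum of $W$.

**Assumption 1 (Bounded Densities).** The class $\mathcal P$ is closed in $L^2$ and has Gaussian width at most $B<\infty$. For some $\delta\in(0,1/2]$, all its members satisfy $\delta\le p\le1/\delta$.

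One example is the set of all tables on finite alphabets that obey these bounds. Another is the set of densities that obey them and lie in the ball of radius $B$ of an RKHS whose kernel is bounded by one. That ball is an ellipsoid in $L^2$ whose squared semi-axes sum to at most $B^2$, so its width is at most $B$.

**Assumption 2 (Binary Submodel).** There are sets $\mathcal X_1\subset\mathcal X$ and $\mathcal Y_1\subset\mathcal Y$, each of measure in $[1/3,2/3]$, such that $\mathcal P$ contains every density with values in $[1/10,10]$ that is constant on each of the four blocks they define.

The full class of tables satisfies both assumptions when $\delta\le1/10$ and each alphabet has at least two letters. So does an RKHS class as above, enlarged by the block densities.

### 3.2 Two Models That Imitate Each Other

**Theorem 1.** *There are absolute constants $c,\sigma_0>0$ with the following property. Under Assumption 2, for each $\sigma\le\sigma_0$ there exist $\pi_\to\in\mathcal M_\to(\sigma)$ and $\pi_\leftarrow\in\mathcal M_\leftarrow(\sigma)$ such that:*

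1. *$\pi_\to^{(k)}=\pi_\leftarrow^{(k)}$ for all $k\le c/\sigma^2$;*
2. *$\mathrm{TV}(\pi_\to,\pi_\leftarrow)\le6\exp(-1/(500\sigma^2))$;*
3. *under each law both causal modules change, and in every domain, switching the block of the cause changes the probability of each block of the effect by at least $1/4$.*

*Consequently, every sufficient design, including those with $k=\infty$, has*
$$k>c/\sigma^2\qquad\text{and}\qquad N\ge\tfrac1{18}\exp\big(1/(500\sigma^2)\big).$$

*Idea of the proof.* We start from a symmetric Dirichlet law on $2\times2$ tables with concentration of order $1/\sigma^2$. Its mass near the boundary of the simplex is exponentially small. We remove that mass module by module and restore the first $c/\sigma^2$ moments by a small correction near the center. Doing this in the two factorizations gives the two laws. Appendix A has the details. Moment matching is a standard source of lower bounds (Lepski et al., 1999), and Tian et al. (2017) use it for populations of binomial parameters. $\square$

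The binary models have no confounder and are faithful to their augmented graphs in the sense of Huang et al. (2020). By Theorem 2 below, their wrong-direction modules are dependent, so Assumption 3 of that paper holds too. Part 1 shows that this does not imply the two-observation faithfulness of Guo et al. (2023), or its analogue for any fixed number of observations.

## 4. Upper Bounds: Bounded Densities Force Dependence in the Wrong Direction

We now construct a dependence measure, bound it from below, and derive sufficient designs. From here on, $c$ and $C$ are positive constants that depend only on $\delta$ and $B$, unless stated otherwise. Their values may change between occurrences.

### 4.1 A Weighted Dependence Measure

We will reweight the domains by a function of $b$ alone that is also a function of $\alpha$ times a function of $\beta$. Such a weight leaves the law of the cause unchanged. If $\alpha$ and $\beta$ were independent, a suitable weight would nevertheless make $\alpha$ almost constant. This is incompatible with the transmission of change from $X$ to $Y$.

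Set $T=\lceil A/\sigma^2\rceil$, where $A=A(\delta,B)\ge1$ is fixed in Appendix B. Write $z(\alpha)=\log\alpha-\int\log\alpha$. The class $\mathcal P$ is compact (Appendix B), so there is a finite-dimensional space $H$ of mean-zero functions on $\mathcal Y$ within distance $T^{-1/2}$ of every $z(\alpha)$.

Draw an index $\omega=(j,x_0,y_0,\dots,y_T,t,\gamma)$ with independent components. Here $j$ is uniform on $\{0,\dots,T\}$, the points follow the reference measures, $t$ is uniform on $[T,2T]$, and $\gamma$ is standard Gaussian in $H$. Define
$$u_\omega=e^{t\langle\gamma,\log\alpha\rangle}\prod_{i=1}^j\frac{\alpha(y_i)}{\alpha(y_0)},\qquad v_\omega=e^{t\langle\gamma,\int\log\beta(x\mid\cdot)\,dx\rangle}\prod_{i=1}^j\frac{\beta(x_0\mid y_i)}{\beta(x_0\mid y_0)}.$$
Because $\alpha\beta=ab$ and $\int\gamma=0$, the module $a$ cancels from their product:
$$w_\omega:=u_\omega v_\omega=e^{t\langle\gamma,\int\log b(\cdot\mid x)\,dx\rangle}\prod_{i=1}^j\frac{b(y_i\mid x_0)}{b(y_0\mid x_0)}.\tag{1}$$

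To keep the weights bounded, put $q=1-\delta p$, $\bar q=\int q\,dx=1-\delta\alpha$, $s_0=1+\delta^2$, and
$$R(\gamma)=\sum_{l\ge1}\frac{s_0^l}{l}\sup_{p\in\mathcal P}\Big(\big|\langle\gamma,\textstyle\int q^l\,dx\rangle\big|+\big|\langle\gamma,\bar q^{\,l}\rangle\big|\Big).\tag{2}$$
Appendix B shows that $\mathbb E_\gamma R\le C_0$ for a constant $C_0(\delta,B)$. Our measure for the hypothesis $Y\to X$ is
$$\Delta_{Y\to X}(\pi)=\mathbb E_\omega\big[\mathbf 1\{R(\gamma)\le10C_0\}\,\|K_\omega\|\big],$$
where
$$K_\omega(x,y,y')=\mathrm{Cov}_\pi\big(u_\omega\,\alpha(y)\alpha(y'),\ v_\omega\,\beta(x\mid y')\big).$$
It vanishes when $\alpha$ and $\beta$ are independent. We define $\Delta_{X\to Y}$ symmetrically.

**Theorem 2.** *Under Assumption 1, every $\pi\in\mathcal M_\to(\sigma)$ satisfies*
$$\Delta_{X\to Y}(\pi)=0,\qquad\Delta_{Y\to X}(\pi)\ge\exp(-C/\sigma^2).$$

*Idea of the proof.* We select a principal component of the changes in $a$ that has variance at least $c\sigma^2$ and is transmitted to $Y$. For most $\gamma$, weighting by $u_\omega$ makes the covariance of $\alpha$ much smaller than this variance. Computing two moments in both factorizations then shows that $\|K_\omega\|$ controls the weighted mean of the transmitted component. That mean is an entire function of $t$, and a minimum modulus theorem prevents it from being too small too often. Appendix B has the details. $\square$

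The preservation of module independence under likelihood weights is familiar from Dawid and Lauritzen (1993). The use of random exponential weights to shrink a covariance, at a cost set by Gaussian width, is related to Eldan (2018).

The lower bound on the densities cannot simply be dropped. The Dirichlet law of Appendix A transmits a change of size at least $\sigma$ and has independent modules in both directions.

### 4.2 Causal Direction Determination

> **Algorithm 1: Orientation by Weighted Module Covariances**
>
> 1. **Input:** $N$ samples of size $k$, the class $\mathcal P$, and $\sigma$.
> 2. In each domain, compute the minimum distance estimate $\hat p_n$ over a smallest $k^{-1/4}$-net of $\mathcal P$.
> 3. Let $\hat\pi$ be the empirical law of $\hat p_1,\dots,\hat p_N$.
> 4. **Output:** $X\to Y$ if $\Delta_{X\to Y}(\hat\pi)<\Delta_{Y\to X}(\hat\pi)$, and $Y\to X$ otherwise.

The last step is the comparison rule of CD-NOD, applied to the new measure.

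**Theorem 3.** *Under Assumption 1, the following hold.*

1. *If $N$ and $k$ are at least $\exp(C/\sigma^2)$, Algorithm 1 is correct with probability at least $2/3$ on both models.*
2. *If $k\ge C/\sigma^2$, then $(N,k)$ is sufficient for some finite $N$.*
3. *On finite alphabets, $(N,k)$ is sufficient whenever $k\ge C/\sigma^2$ and $N\ge\exp(C/\sigma^2)$. Here $C$ depends on $\delta$ and the alphabet sizes.*

The proof is in Appendix C. Parts 2 and 3 use a different rule, based on the law $\pi^{(k)}$. Combining Theorems 1 and 3 gives the rates.

**Corollary 1.** *For a fixed class satisfying Assumptions 1 and 2, as $\sigma\to0$,*
$$k^*(\sigma)=\Theta(1/\sigma^2),\qquad N^*(\sigma)=\exp\big(\Theta(1/\sigma^2)\big).$$
*The least total size $Nk$ of a sufficient design is also $\exp(\Theta(1/\sigma^2))$.*

## 5. Extensions

We extend the upper bound to graphs on finite alphabets, and the lower bound on the number of domains to Gaussian data.

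### 5.1 With Several Variables

Let $V_1,\dots,V_m$ have finite alphabets, with joint density between $\delta$ and $1/\delta$ in every domain. Suppose the density factorizes over a fixed directed acyclic graph and the modules are mutually independent.

Say that *all edges transmit $\sigma$* if the following holds. For each edge $V_i\to V_j$, and each ancestral set $S$ in which $V_j$ is a sink, put $Z=S\setminus\{V_i,V_j\}$. Then for some value $\mathbf z$, the random table $P(V_i,V_j\mid Z=\mathbf z)$ has $\sigma_{V_i\to V_j}\ge\sigma$.

**Corollary 2.** *In this setting, if all edges transmit $\sigma$, a causal order can be found with probability at least $2/3$ from $\exp(C/\sigma^2)$ observations in total. The constant depends on $m$, $\delta$ and the alphabet sizes.*

*Proof.* It suffices to find a sink of any ancestral set $S$ with at least two elements, since we can remove it and repeat. For distinct $V_i,V_j\in S$, a set $Z\subseteq S\setminus\{V_i,V_j\}$, and a configuration $\mathbf s$ of $S\setminus\{V_i,V_j\}$, form the table $\alpha\beta$ with
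$$\alpha=P(V_j\mid Z=\mathbf s_Z),\qquad\beta=P(V_i\mid V_j,\mathbf s).$$
These tables lie in a class satisfying Assumption 1, with a smaller $\delta$. Give $V_i$ the largest of their values of $\Delta_{V_j\to V_i}$ as its score.

If $V_i$ is a sink of $S$, then $\beta$ is a function of its module and $\alpha$ is a function of the other modules. Its score is zero.

Otherwise, let $V_j$ be its last child in a causal order of $S$. Let $S'$ be the initial segment ending at $V_j$, and let $Z=S'\setminus\{V_i,V_j\}$. The set $S'$ contains the Markov blanket of $V_i$ in $S$, so $\alpha\beta=P(V_i,V_j\mid Z=\mathbf s_Z)$. The conditional of $V_j$ in this table depends only on the module of $V_j$, while the marginal of $V_i$ depends only on earlier modules. For a suitable $\mathbf s$, Theorem 2 therefore gives a score of at least $\exp(-C/\sigma^2)$.

There are boundedly many tables, each a Lipschitz function of the joint table. By (7) in Appendix C, all scores can be estimated simultaneously to within a third of this gap, with the stated probability and sample size. The variable with the smallest estimated score is then a sink. $\square$

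### 5.2 With Linear Gaussian Mechanisms

**Proposition 1.** *Let $X=\theta_1+\epsilon_1$ and $Y=(X+\theta_2+\epsilon_2)/\sqrt2$, with independent standard normal noises. Across domains, let $\theta_1,\theta_2$ be independent $\mathcal N(0,\sigma^2)$ variables conditioned to lie in $[-1,1]$. Distinguishing this model from the one with $X$ and $Y$ exchanged, with success probability $2/3$ under each, requires at least $\frac1{24}\exp(1/(2\sigma^2))$ domains, even when $k=\infty$.*

*Proof.* The covariance matrix within a domain is fixed, and is invariant under exchanging $X$ and $Y$. Without the conditioning, the law of the mean vector $(\theta_1,(\theta_1+\theta_2)/\sqrt2)$ has the same invariance. Conditioning moves that law by at most $4e^{-1/(2\sigma^2)}$ in total variation. The two laws of $N$ domains are thus within $8Ne^{-1/(2\sigma^2)}$ of each other, and success requires a distance of at least $1/3$. $\square$

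## 6. Discussion and Conclusions

Under Assumption 1, a cause that transmits its changes always produces dependent modules in the wrong direction. The dependence can, however, be exponentially small in $1/\sigma^2$, and entirely invisible in domains with fewer than $c/\sigma^2$ observations. These are worst-case statements, and particular populations may be much easier to orient.

Three questions remain. First, we have not matched the constants in the exponents. Second, for infinite-dimensional classes our bounds on $N^*$ and $k^*$ come from different designs, and we do not know whether one design attains both. Third, Theorem 1 uses block densities and Proposition 1 uses densities that are not bounded away from zero. For smooth densities bounded away from zero on a connected space, our upper bounds apply, but we have not proved a matching lower bound.

## Appendix A. Proof of Theorem 1

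All constants in this appendix are absolute.

**Lemma 1.** *Let $\mu\in\{1/2,3/4\}$. For all large $\ell$, there is a probability density on $J=[\mu-1/8,\mu+1/8]$ that has the same moments as $\mathrm{Beta}(\ell\mu,\ell(1-\mu))$ up to order $\lfloor c\ell\rfloor$ and is within $e^{-\ell/50}$ of it in total variation.*

*Proof.* Let $I(x)=\mu\log\frac\mu x+(1-\mu)\log\frac{1-\mu}{1-x}$. By Stirling's formula, the beta density $f$ is within constant factors of
$$\frac{\sqrt\ell\,e^{-\ell I(x)}}{x(1-x)}.$$
Pinsker's inequality gives $I\ge1/32$ outside $J$, and $e^{-I(x)}/(x(1-x))$ is integrable. Hence, for large $\ell$,
$$\int_{J^c}f\le C\sqrt\ell\,e^{-(\ell-1)/32}\le e^{-\ell/40}.$$
Fix an interval $J_0\subset J$ around $\mu$ on which $I\le1/100$. For large $\ell$ we have $f\ge e^{-\ell/100}$ there.

Let $L_0,L_1,\dots$ be the orthonormal Legendre polynomials of $J_0$. Their three-term recurrence gives $\sup_{[0,1]}|L_i|\le C^{i+1}$. With $d=\lfloor c\ell\rfloor$, put
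$$g(x)=\sum_{i=0}^dL_i(x)\int_{J^c}L_if.$$
If $c$ is small enough and $\ell$ is large, then $|g|\le(d+1)C^{2d+2}e^{-\ell/40}\le e^{-\ell/50}$. Thus $\tilde f=f\mathbf 1_J+g\mathbf 1_{J_0}$ is nonnegative. Orthonormality gives $\int L_i\tilde f=\int L_if$ for $i\le d$, which proves both normalization and moment matching. Finally, $\frac12\int|\tilde f-f|\le e^{-\ell/50}$. $\square$

**Construction.** First let the variables be binary. Put $n=1/(40\sigma^2)$, and let $\pi_0$ give the cells $00,01,10,11$ the law $\mathrm{Dirichlet}(3n,n,n,3n)$. Under $\pi_0$, the parameters
$$\theta_0=P(X=1),\qquad\theta_1=P(Y=1\mid X=1),\qquad\theta_2=P(Y=0\mid X=0)$$
are independent, with laws $\mathrm{Beta}(4n,4n)$, $\mathrm{Beta}(3n,n)$ and $\mathrm{Beta}(3n,n)$. Obtain $\pi_\to$ by replacing each of these laws as in Lemma 1, keeping them independent. Obtain $\pi_\leftarrow$ by transposing the table. Transposition leaves $\pi_0$ unchanged.

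All cell probabilities now lie in $[3/64,35/64]$. On general spaces, spread each cell uniformly over its block. Block measures lie in $[1/9,4/9]$, so the densities lie in $[27/256,315/64]\subset[1/10,10]$ and belong to $\mathcal P$.

**Membership.** Under $\pi_\to$, the modules $a$ and $b$ are independent and nonconstant, and $\theta_1+\theta_2-1\ge1/4$. This proves part 3.

On each block of $\mathcal Y$, the inner integral in Definition 1 equals $\pm(\theta_0-\frac12)(\theta_1+\theta_2-1)$ divided by the measure of the block. For small $\sigma$ the first two moments are preserved, so
$$\sigma_{X\to Y}^2\ge4\,\mathrm{Var}(\theta_0)\,\big(\mathbb E[\theta_1+\theta_2-1]\big)^2=\frac1{4(8n+1)}\ge\sigma^2.$$
The last inequality holds when $\sigma^2\le1/20$. The same argument applies to $\pi_\leftarrow$.

**Indistinguishability.** The probability of a sequence of $k$ cells is a product of one polynomial in each $\theta_i$, each of degree at most $k$. Hence $\pi_\to^{(k)}=\pi_0^{(k)}$ for $k\le c/\sigma^2$, and transposition gives part 1.

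Each application of Lemma 1 has $\ell\ge4n$. Both laws are therefore within $3e^{-4n/50}=3e^{-1/(500\sigma^2)}$ of $\pi_0$, which gives part 2.

A rule that succeeds with probability $2/3$ under both laws needs the two data distributions to be at total variation distance at least $1/3$. Their distance is zero when $k\le c/\sigma^2$, and is always at most $N\,\mathrm{TV}(\pi_\to,\pi_\leftarrow)$. This proves the theorem. $\square$

**Remark.** The augmented graph of the binary model $\pi_\to$ is $\theta_0\to X\to Y\leftarrow(\theta_1,\theta_2)$. Faithfulness follows by inspecting its d-connections, using $\theta_1+\theta_2-1\ge1/4$ and the fact that the $\theta_i$ and $\theta_1/(1-\theta_2)$ are nonconstant. Also, two observations of $X$ from one domain have covariance $1/(4(8n+1))\ge\sigma^2$, and the same holds for $Y$. This is why $O(\sigma^{-4})$ domains of size two reveal the shifts.

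## Appendix B. Proof of Theorem 2

We use three classical facts. The first two follow from the Sudakov–Fernique and Sudakov inequalities (Vershynin, 2018, Theorems 7.2.11 and 7.4.1). The third is a case of the minimum modulus theorem (Levin, 1980, Chapter I, Theorem 11).

**(F1)** If $\varphi$ is an $L$-Lipschitz map from $\mathcal P$ into a Hilbert space, and $\gamma$ is standard Gaussian in a finite-dimensional subspace, then $\mathbb E_\gamma\sup_p|\langle\gamma,\varphi(p)\rangle|\le2LB+\sup_p\|\varphi(p)\|$.

**(F2)** For each $r>0$, the class $\mathcal P$ has an $r$-net of size at most $\exp(CB^2/r^2)$. Being closed, it is therefore compact.

**(F3)** There is an absolute constant $C_*$ such that every entire function $\Psi$ with $\Psi(0)\ne0$ satisfies
$$\log\frac{|\Psi(\zeta)|}{|\Psi(0)|}\ge-C_*\log\frac{\max_{|\zeta'|\le4e}|\Psi(\zeta')|}{|\Psi(0)|}$$
for all $\zeta\in[1,2]$ outside a set of length at most $1/10$.

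Since $0\le q\le1-\delta^2$, the maps $p\mapsto\int q^l\,dx$ and $p\mapsto\bar q^{\,l}$ have norm at most $(1-\delta^2)^l$ and Lipschitz constant at most $l\delta(1-\delta^2)^{l-1}$. Also $s_0(1-\delta^2)=1-\delta^4<1$. Summing (F1) over $l$ in (2) gives $\mathbb E_\gamma R\le C_0$, where $C_0$ does not depend on $H$ or $T$.

Expand $\log(1-q)$ and $\log(1-\bar q)$ in power series and use $\int\gamma=0$. This shows that the inner products of $\gamma$ with $\log\alpha$, $\int\log\beta\,dx$ and $\int\log b\,dx$ are each at most $R(\gamma)$ in absolute value.

Fix $\pi\in\mathcal M_\to(\sigma)$. Independence of $a$ and $b$ gives $\Delta_{X\to Y}(\pi)=0$. We bound $\Delta_{Y\to X}(\pi)$ in five steps.

**Step 1: a transmitted principal component.** Let $\rho_i$ be the positive eigenvalues of the covariance operator of $(a-\bar a)/\sqrt{\bar a}$, with orthonormal eigenfunctions $\sqrt{\bar a}\,h_i$. This random function is orthogonal to $\sqrt{\bar a}$, so $\int\bar ah_i=0$. The variables $\xi_i=\int ah_i$ are centered and uncorrelated, with variances $\rho_i$. Moreover,
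$$a-\bar a=\sum_i\xi_i\,\bar ah_i,\qquad\mathbb E[\xi_ia]=\rho_i\,\bar ah_i,\qquad\sum_i\rho_i\le\mathbb E\int\frac{a^2}{\bar a}\le\frac1\delta.$$

Put $G_i(y)=\int\bar a(x)h_i(x)\,b(y\mid x)\,dx$. Bessel's inequality and $b\le\delta^{-2}$ give $\sum_i\|G_i\|^2\le\iint\bar ab^2\le\delta^{-2}$. By independence,
$$\sigma^2\le\sigma_{X\to Y}^2=\sum_i\rho_i\,\mathbb E\|G_i\|^2.$$
The terms with $\rho_i<\delta^2\sigma^2/2$ contribute at most $\sigma^2/2$. Since $\sum_i\rho_i\le1/\delta$, one of the other indices, which we now suppress, satisfies
$$\rho\ge\delta^2\sigma^2/2,\qquad\mathbb E\|G\|^2\ge\delta\sigma^2/2.\tag{3}$$
We also have $\int G=0$ and $\|G\|\le1/\delta$, and both $\|h\|$ and $\|\bar ah\|$ are at most $\delta^{-1/2}$.

**Step 2: two moments in both factorizations.** Fix $\omega$ and omit it from the notation. Let $F=\mathbb E[wG]$. By (1), the pair $(w,b)$ is independent of $a$, so
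$$\mathbb E\Big[w\int h(x)p(x,y')\,dx\Big]=F(y'),\qquad\mathbb E[w\,\xi\,\alpha(y)]=\rho F(y).\tag{4}$$

Let $\bar\alpha$ and $\Gamma$ be the mean and covariance operator of $\alpha$ under the probability law $u\,d\pi/\mathbb Eu$. Set
$$g(y')=\mathbb Eu\cdot\mathbb E\Big[v\int h(x)\beta(x\mid y')\,dx\Big].$$
In (4), substitute $w=uv$, $p=\alpha\beta$ and $\xi=\iint h(x)\alpha(y')\beta(x\mid y')\,dx\,dy'$. The definition of $K$ and the identity $\int\alpha=1$ give
$$F=\bar\alpha g+e_1,\qquad\rho F=\Gamma g+\langle\bar\alpha,g\rangle\bar\alpha+e_2,$$
where
$$e_1(y')=\iint h(x)K(x,y,y')\,dx\,dy,\qquad e_2(y)=\iint h(x)K(x,y,y')\,dx\,dy'.$$
Both $e_1$ and $e_2$ have norm at most $\delta^{-1/2}\|K\|$.

Since $\int F=0$ and $\bar\alpha\ge\delta$, the first identity yields $|\langle\bar\alpha,g\rangle|\le\|e_1\|$ and $\|g\|\le(\|F\|+\|e_1\|)/\delta$. If $\operatorname{tr}\Gamma\le\delta\rho/2$, the second identity yields
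$$\rho\|F\|\le\tfrac\rho2(\|F\|+\|e_1\|)+\delta^{-1}\|e_1\|+\|e_2\|.$$
Using (3) and $\rho\le1/\delta$, we conclude that
$$\operatorname{tr}\Gamma_\omega\le\delta\rho/2\quad\Longrightarrow\quad\|K_\omega\|\ge c\sigma^2\|F_\omega\|.\tag{5}$$

**Step 3: the weighted covariance is usually small.** Fix $t$ and the base index $\omega^0=(j,x_0,y_0,\dots,y_T)$. Let $u^0$ and $w^0$ denote $u$ and $w$ with their exponential factors omitted. For $\lambda\in H$, put
$$\Lambda(\lambda)=\log\mathbb E\big[u^0e^{\langle\lambda,z(\alpha)\rangle}\big].$$
Its gradient and Hessian at $t\gamma$ are the $u$-weighted mean and covariance of the projection of $z(\alpha)$ on $H$. Both are bounded, so Gaussian integration by parts gives
$$t\,\mathbb E_\gamma\operatorname{tr}\nabla^2\Lambda(t\gamma)=\mathbb E_\gamma\langle\gamma,\nabla\Lambda(t\gamma)\rangle\le\mathbb E_\gamma R\le C_0.$$
The part of $z(\alpha)$ orthogonal to $H$ has squared norm at most $1/T$. The weighted covariance of $z(\alpha)$ therefore has expected trace at most $(C_0+1)/T$.

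For two possible marginals $\alpha$ and $\alpha'$,
$$\delta\|\alpha-\alpha'\|^2\le\langle\alpha-\alpha',\log\alpha-\log\alpha'\rangle=\langle\alpha-\alpha',z(\alpha)-z(\alpha')\rangle.$$
Hence $\|\alpha-\alpha'\|\le\|z(\alpha)-z(\alpha')\|/\delta$. The trace of a covariance is half the mean squared distance between independent copies, so $\mathbb E_\gamma\operatorname{tr}\Gamma\le(C_0+1)/(\delta^2T)$. Choose $A\ge40(C_0+1)/\delta^5$. By (3) and Markov's inequality,
$$\Pr_\gamma\big(\operatorname{tr}\Gamma>\delta\rho/2\big)\le1/10.\tag{6}$$

**Step 4: base weights that prevent cancellation.** The map $p\mapsto G$ is $C$-Lipschitz. By (F2), its range has a $(\sqrt\delta\,\sigma/2)$-net of size $M\le e^{C/\sigma^2}$. By (3), the projection of $G$ on the span of this net has mean squared norm at least $\delta\sigma^2/4$. Hence there is a fixed unit vector $\psi$ for which $\phi=\langle G,\psi\rangle$ satisfies
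$$\mathbb E\phi^2\ge\delta\sigma^2/(4M)\ge e^{-C_1/\sigma^2}=:\eta.$$
Here $C_1$ does not depend on $A$, and $|\phi|\le1/\delta$. We have
$$\mathbb E\phi^2=\iint\bar a(x_0)h(x_0)\psi(y_0)\,\mathbb E[b(y_0\mid x_0)\phi]\,dx_0\,dy_0,$$
so the Cauchy–Schwarz inequality gives $\|\mathbb E[b\phi]\|\ge\sqrt\delta\,\eta$.

Write $r=1/b(y_0\mid x_0)\in[\delta^2,\delta^{-2}]$. The polynomial $Q(r)=\delta^2\sum_{i=0}^T(1-\delta^2r)^i$ satisfies $|Q(r)-1/r|\le\delta^{-2}e^{-\delta^4T}$, and its coefficients have absolute sum at most $2^{T+1}$. Enlarge $A$ so that $\delta^{-3}e^{-\delta^4T}\le\sqrt\delta\,\eta/2$ for all $\sigma\le1$. This fixes $A$. Then $\|\mathbb E[Q(r)\phi]\|\ge\sqrt\delta\,\eta/2$, so some $j\le T$ has
$$\|\mathbb E[r^j\phi]\|\ge e^{-CT}.$$

For this $j$, we have $r^j=\int w^0\,dy_1\cdots dy_j$. By Jensen's inequality, the mean square of $\mathbb E[w^0\phi]$ over the base index is at least $e^{-CT}$. Its absolute value never exceeds $e^{CT}$. Therefore the set
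$$\Omega^0=\{\omega^0:|\mathbb E[w^0\phi]|\ge e^{-CT}\}$$
has probability at least $e^{-CT}$, for a suitable $C$.

**Step 5: conclusion.** Fix $\omega^0\in\Omega^0$. With probability at least $9/10$, we have $R(\gamma)\le10C_0$. For such $\gamma$, the entire function
$$\Psi(\zeta)=\mathbb E\big[w^0\phi\,e^{\zeta T\langle\gamma,\int\log b\,dx\rangle}\big]$$
has modulus at most $e^{CT}$ on $|\zeta|\le4e$, and $|\Psi(0)|\ge e^{-CT}$. Moreover, $\Psi(t/T)=\langle F_\omega,\psi\rangle$. By (F3), $\|F_\omega\|\ge e^{-CT}$ with probability at least $9/10$ over $t$.

Combine this with (6). With probability at least $7/10$ over $(t,\gamma)$, we have simultaneously
$$R(\gamma)\le10C_0,\qquad\operatorname{tr}\Gamma_\omega\le\delta\rho/2,\qquad\|F_\omega\|\ge e^{-CT}.$$
By (5), $\Delta_{Y\to X}(\pi)\ge\Pr(\Omega^0)\cdot\frac7{10}\cdot c\sigma^2e^{-CT}\ge e^{-C/\sigma^2}$. $\square$

## Appendix C. Proof of Theorem 3

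Write $U=u_\omega\alpha(y)\alpha(y')$ and $V=v_\omega\beta(x\mid y')$, setting both to zero when $R(\gamma)>10C_0$. They are functions of $p$ and of the extended index $(\omega,x,y,y')$, whose last three coordinates follow the reference measures. Let $\Phi$ stand for any of $U$, $V$ and $UV$. Then $0\le\Phi\le e^{CT}$. On the retained indices $K=\mathbb E[UV]-\mathbb EU\,\mathbb EV$, so an error in these three means is amplified by at most $e^{CT}$ in $K$.

We use the following property of the minimum distance estimate over $M$ candidate densities (Devroye and Lugosi, 2001, Chapters 6 and 7). From $n$ observations, its expected $L^1$ error is at most three times the error of the best candidate, plus an absolute constant times $\sqrt{\log(2M)/n}$.

**Part 1.** On the retained indices, $\log\Phi$ is a sum of $O(T)$ signed values of $\log\alpha$ and $\log\beta$ at the random points, together with the terms $t\langle\gamma,\cdot\rangle$. The root mean square over the index of the change in this sum, when $p$ is replaced by $p'$, is at most $CT\|p-p'\|$. Hence the root mean square of $\Phi(p)-\Phi(p')$ is at most $e^{CT}\|p-p'\|$.

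Compare $\hat\pi$ with the empirical law of $p_1,\dots,p_N$, and compare that law with $\pi$. With expectations now taken over the data, this gives, for either direction,
$$\mathbb E|\Delta(\hat\pi)-\Delta(\pi)|\le e^{CT}\big(N^{-1/2}+\mathbb E\|\hat p_1-p_1\|\big).\tag{7}$$
By (F2), the net in Algorithm 1 has logarithmic size at most $C\sqrt k$. Thus $\mathbb E\|\hat p_1-p_1\|_1\le Ck^{-1/4}$, and boundedness gives $\mathbb E\|\hat p_1-p_1\|\le Ck^{-1/8}$. Theorem 2, its mirror image, and Markov's inequality prove part 1.

**Part 2.** For complex $s$ with $|s|<s_0$, replace $p$ by $(1-sq)/\delta$, $\alpha$ by $(1-s\bar q)/\delta$, and $\beta$ by their ratio. Interpret the logarithms in the weights by their power series in $s$. The first two replacements have modulus between $\delta^3$ and $2/\delta$, and (2) bounds the exponents. We obtain an analytic function $\Phi(p;s)$, bounded by $e^{CT}$, with $\Phi(p;1)=\Phi(p)$.

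Let $\Phi_k(p)$ be its Taylor polynomial of degree $k$ at zero, evaluated at $s=1$. Cauchy's estimates give
$$|\Phi(p)-\Phi_k(p)|\le e^{CT}s_0^{-k}.\tag{8}$$
Each power of $s$ accompanies one power of $q$. So $\Phi_k$ is a polynomial in point values of $q$ and $\bar q$ and in the inner products in (2), of total degree at most $k$ in $q$.

We claim that $\pi^{(k)}$ determines $\mathbb E\Phi_k$ for almost every index. Replace $p$ in $\Phi_k$ by its conditional expectation on a product of finite partitions. The result is a polynomial of degree at most $k$ in the cell probabilities, so its mean is determined by $\pi^{(k)}$. Now refine the partitions so that they generate the Borel sets. Martingale convergence, Fubini's theorem and bounded convergence prove the claim.

If $\pi\in\mathcal M_\to(\sigma)$ and $\pi'\in\mathcal M_\leftarrow(\sigma)$ had $\pi^{(k)}=\pi'^{(k)}$, then Theorem 2 and (8) would give
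$$e^{-CT}\le\Delta_{Y\to X}(\pi)-\Delta_{Y\to X}(\pi')\le e^{CT}s_0^{-k}.$$
This is impossible once $k$ exceeds a sufficiently large multiple of $T$.

The class $\mathcal P$ is compact and the modules are continuous functions of $p$. Independence is preserved under weak limits, and the transmitted change is weakly continuous. Both models are therefore weakly compact. The map $\pi\mapsto\pi^{(k)}$ is continuous into $L^1$, so the images of the models are disjoint compact sets. They lie at a positive distance from each other. A minimum distance estimate over a sufficiently fine finite net of their union separates them, uniformly, from finitely many domains.

**Part 3.** We may enlarge $\mathcal P$ to all tables with $\delta\le p\le1/\delta$. Then $\Phi_k$ is a polynomial of degree at most $k$ in the free cell probabilities, and it is bounded by $e^{CT}$ on a fixed cube around the uniform table. Expanding it in products of Legendre polynomials on that cube shows that its monomial coefficients have absolute sum at most $e^{C(T+k)}$.

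Each monomial is the probability of an event involving at most $k$ observations. With $\pi$ and $\pi'$ in the two models, it follows that
$$e^{-CT}\le e^{CT}s_0^{-k}+e^{C(T+k)}\,\mathrm{TV}\big(\pi^{(k)},\pi'^{(k)}\big).$$
Take $k$ to be a sufficiently large fixed multiple of $T$, discarding any further observations. The total variation distance is then at least $e^{-CT}$, uniformly over both models.

The data from one domain take $(|\mathcal X||\mathcal Y|)^k\le e^{CT}$ values. Their empirical distribution over $N$ domains therefore has expected total variation error at most $e^{CT}N^{-1/2}$. Choosing the model whose image is nearer to this distribution succeeds with probability at least $2/3$ when $N\ge\exp(C/\sigma^2)$. $\square$
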